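\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{proof}{\par{\it Proof}. \ignorespaces}{\hfill$\Box$\par\medskip}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\dd}{\,{\rm d}}

\title{Optimal exponents for the lengths of eigenvector and singular vector paths under linear perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an eigenvalue of the Hermitian matrix $A+t\Delta A$ stay at distance at least $\delta>0$ from the other eigenvalues for $0\le t\le1$, and let $x=\|\Delta A\|_F/\delta$. The standard bound for the length of the path of its eigenvector is $x$. We show that for $x\ge2$ and every $\varepsilon>0$ the length is at most $C_\varepsilon x^{2/3+\varepsilon}$, in every dimension, and that $2/3$ cannot be lowered. For the Schatten $p$-norm, $1<p<\infty$, the optimal exponent in the same sense is $p/(p+1)$. The bounds extend to the subspaces of a separated group of consecutive eigenvalues or singular values, with length measured in the spectral norm.
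\end{abstract}

\noindent
{\bf Keywords} perturbation bound, path length, eigenspace, singular subspace, Frobenius norm, Schatten norm

\noindent
{\bf AMS subject classification} 15A18, 15A60, 47A55, 65F15

\section{Introduction}
We write $X^H$ for the conjugate transpose of a matrix $X$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and the Schatten $p$-norm is $\|X\|_{S_p}=(\sum_i\sigma_i(X)^p)^{1/p}$. A dot stands for differentiation in $t$, and $z_+=\max\{z,0\}$. The letter $C$ denotes absolute constants that may change from line to line. A constant with subscripts depends on those subscripts only. In particular, no constant depends on the size of the matrices.

\medskip
Let $A$ and $\Delta A$ be $n\times n$ Hermitian matrices, and let $\lambda_1(t)\ge\cdots\ge\lambda_n(t)$ be the eigenvalues of $A(t)=A+t\Delta A$. Fix a group $\lambda_{i_1}(t),\ldots,\lambda_{i_2}(t)$ of fewer than $n$ consecutive eigenvalues. Let $\delta_1(t)$ be its distance from the remaining eigenvalues, and assume that
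\[
\delta_{1,\min}=\min_{0\le t\le1}\delta_1(t)>0 .
\]
The corresponding eigenspace has an analytic orthonormal basis matrix $U_1(t)$ with $U_1(t)^H\dot U_1(t)=0$, which is unique up to a constant unitary factor \cite{cx25,kat80}. Chen and Xu \cite{cx25} used such bases to obtain combined perturbation bounds for eigenvalues and eigenspaces. The eigenspace part of their Theorem 2.1 comes from the inequality
\begin{equation}\label{cx}
\int_0^1\delta_1(t)^2\,\|\dot U_1(t)\|_F^2\dd t\le\|\Delta A\|_F^2 .
\end{equation}
This controls more than the distance between $U_1(0)$ and $U_1(1)$. It bounds the length of the whole path:
\begin{equation}\label{lin}
L_1:=\int_0^1\|\dot U_1(t)\|_2\dd t\le\frac{\|\Delta A\|_F}{\delta_{1,\min}} .
\end{equation}
Unlike the distance between the endpoints, the length remains informative when the perturbation is much larger than the gap. It measures how many steps of a given size are needed to follow the eigenspace, and it enters the cost of quantum methods for eigenpath traversal \cite{cxs14}. We ask how fast $L_1$ can really grow with $\|\Delta A\|_F/\delta_{1,\min}$.

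Two other bounds are available. The Sylvester equation estimate behind the $\sin\Theta$ theorem of Davis and Kahan \cite{dk70} gives
\begin{equation}\label{dk}
L_1\le C\,\|\Delta A\|_2/\delta_{1,\min}.
\end{equation}
For a simple extreme eigenvalue, Chiang, Xu and Somma \cite{cxs14} replaced the right-hand side by its square root. Han and Choi \cite[Lemmas 1 and 2]{hc26} extended this to the group of the $g$ smallest eigenvalues. They bound $\int_0^1\delta_1\|\dot U_1\|_F^2\dd t$ by half the difference between the sums of the $g$ largest and the $g$ smallest eigenvalues of $\Delta A$. For a group at an arbitrary position in the spectrum, their result yields
\begin{equation}\label{hc}
L_1\le C\left(\|\Delta A\|_{S_1}\int_0^1\frac{{\rm d}t}{\delta_1(t)}\right)^{1/2}.
\end{equation}
Even together, (\ref{dk}) and (\ref{hc}) do not lower the exponent in (\ref{lin}). Suppose that the gap is of order one and that the nonzero singular values of $\Delta A$ are $x/\sqrt i$, $1\le i\le x^2$. Then both bounds are of order $x$, while $\|\Delta A\|_F$ is of order $x\sqrt{\log x}$. Linear interpolation between (\ref{dk}) and (\ref{hc}) does not apply either, since the path itself depends on $\Delta A$.

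With $\kappa=2+\|\Delta A\|_2/\delta_{1,\min}$, our contributions are as follows.
\begin{enumerate}
\item[(a)] Up to an arbitrarily small power of $\kappa$, the square of the speed in (\ref{cx}) can be replaced by a cube. For every $\varepsilon>0$,
\begin{equation}\label{cube}
\int_0^1\delta_1(t)^2\,\|\dot U_1(t)\|_{S_3}^3\dd t\le C_\varepsilon\kappa^\varepsilon\|\Delta A\|_F^2,
\qquad
L_1\le C_\varepsilon\kappa^\varepsilon\left(\frac{\|\Delta A\|_F}{\delta_{1,\min}}\right)^{2/3}.
\end{equation}
\item[(b)] For the Schatten $p$-norm, $1<p<\infty$, the exponents $3$ and $2/3$ become $p+1$ and $p/(p+1)$. They are optimal, already for the middle eigenvector of a real symmetric tridiagonal matrix. We do not know whether the factor $\kappa^\varepsilon$ can be removed.
\item[(c)] The same bounds and exponents hold for the left and right singular subspaces of a separated group of consecutive singular values.
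\end{enumerate}

The cube is suggested by discrete geometry. If $A$ and $\Delta A$ commute, the graph of $\lambda_k$ is a level in an arrangement of lines. The counting argument of Lov\'asz \cite{lov71} then bounds the sum of the squared jumps of $\dot\lambda_k$ by $C\|\Delta A\|_F^2$. A weak coupling turns each jump into an avoided crossing, which contributes roughly the square of the jump to the integral in (\ref{cube}). For general matrices there are no lines to count, and our proof uses a decomposition of the graph of $\lambda_k$ along Lipschitz curves instead.

Section 2 treats eigenspaces and Section 3 treats singular subspaces. Section 4 concludes.

\section{Path bounds of eigenspaces}
In this section we abbreviate $E=\Delta A$. When $\lambda_k(t)>\lambda_{k+1}(t)$, let $P_k(t)$ be the spectral projector of $A(t)$ for its $k$ largest eigenvalues. Put $P_0=0$ and $P_n=I$. For $s,v\ge0$ define
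\[
T_s=\sum_i(\sigma_i(E)-s)_+,\qquad
q_v(X)=\sum_i(\sigma_i(X)-v)_+^2=\min_{\|Z\|_2\le v}\|X-Z\|_F^2 .
\]
Our first goal, Theorem \ref{trunc}, bounds the large singular values of $\dot P_k$ in terms of the large singular values of $E$ alone.

The two expressions for $q_v$ give
\begin{equation}\label{q}
q_{v+v'}(X+X')^{1/2}\le q_v(X)^{1/2}+q_{v'}(X')^{1/2},\qquad
\|X\|_F^2\le2v^2\rank X+2q_v(X).
\end{equation}
If a linear map $\mathcal M$ has norm at most $c$ for both the spectral and the Frobenius norm, then
\begin{equation}\label{qmap}
q_{cv}(\mathcal MX)\le c^2q_v(X).
\end{equation}
Thus $q_v$ does not increase when we multiply by an orthogonal projector, or pass to a submatrix or to the diagonal. We also use a standard fact. If $\min\alpha_i+\min\beta_j\ge g>0$, then the map
\begin{equation}\label{syl}
Z\mapsto\left[\frac{Z_{ij}}{\alpha_i+\beta_j}\right]=\int_0^\infty e^{-u\diag(\alpha_i)}Ze^{-u\diag(\beta_j)}\dd u
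\end{equation}
has norm at most $1/g$ for every unitarily invariant norm.

In the five lemmas below, $1\le k<n$ is fixed and {\it the eigenvalues of $A(t)$ are assumed simple for all real $t$}. This assumption is removed in the proof of Theorem \ref{trunc}. Let $E_{ij}=E_{ij}(t)$ be the entries of $E$ in an orthonormal eigenbasis of $A(t)$. The usual perturbation formulas \cite{kat80} read
\begin{equation}\label{pert}
\dot\lambda_i=E_{ii},\qquad\ddot\lambda_i=2\sum_{j\ne i}\frac{|E_{ij}|^2}{\lambda_i-\lambda_j},
\end{equation}
and in that basis
\begin{equation}\label{G}
\dot P_k=\begin{bmatrix}0&G\\G^H&0\end{bmatrix},\qquad
G=G(t)=\left[\frac{E_{ij}}{\lambda_i-\lambda_j}\right]_{i\le k<j}.
\end{equation}
Let $\Pi(t,x,y)$ be the spectral projector of $A(t)$ for the interval $[x-y,x+y]$, and set
\[
E(t,x,y)=\Pi(t,x,y)\,E\,\Pi(t,x,y),\qquad
f_v(t,x,h)=\int_h^\infty q_v(E(t,x,y))\frac{{\rm d}y}{y^2}.
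\]
Since $q_v(E(t,x,y))$ does not decrease when the interval is enlarged,
\begin{align}
q_v(E(t,x,y))&\le y\,f_v(t,x,h)&&(y\ge h),\label{f1}\\
f_v(t,x,h)&\le\left(1+\frac{|x-x'|}{h}\right)f_v(t,x',1)&&(h\ge1).\label{f2}
\end{align}
For (\ref{f2}), note that $[x-y,x+y]\subset[x'-cy,x'+cy]$ when $y\ge h$ and $c=1+|x-x'|/h$.

\begin{Lemma}\label{far}
Let $h>0$, and let $G'$ be a submatrix of $G(t)$ whose rows satisfy $\lambda_i(t)\ge x+h$ and whose columns satisfy $\lambda_j(t)\le x-h$. Then
\[
q_{4v/h}(G')\le100\,f_v(t,x,h)/h .
\]
\end{Lemma}

\begin{proof}
Put $\alpha_i=\lambda_i-x$ and $\beta_j=x-\lambda_j$. For each $g\in\{h,2h,4h,\ldots\}$, the positions with $g\le\max\{\alpha_i,\beta_j\}<2g$ form the two rectangular blocks
\[
\{g\le\alpha_i<2g,\ \beta_j<2g\},\qquad\{\alpha_i<g,\ g\le\beta_j<2g\}.
\]
The corresponding blocks of $E$ are submatrices of $E(t,x,2g)$. By (\ref{qmap}), (\ref{syl}) and (\ref{f1}), each of these two blocks of $G'$ has $q_{v/g}\le2f_v(t,x,h)/g$. Now add all the blocks by (\ref{q}), using $\sum_g2v/g=4v/h$ and $\sum_g2\sqrt{2/g}<10/\sqrt h$.
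\end{proof}

Put $K=2+\|E\|_2$ and $J=[-6K,6K]$. The next lemma is an estimate of spectral averaging type. It requires no definiteness of $E$.

\begin{Lemma}\label{pack}
There is an absolute constant $c_0\ge4/\log2$ with the following property. If $\ell\ge s\ge1$, the function $\gamma:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, and $v=c_0\ell\log K$, then
\[
\int_Jf_v(t,\gamma(t),1)\dd t\le C\,T_s\log K .
\]
\end{Lemma}

\begin{proof}
{\it Step 1.} For a real $d\times d$ matrix $M$, let $\|M\|_\circ$ be the least $c$ such that
\[
\left\|[M_{ab}X_a^HY_b]_{a,b=1}^d\right\|_{S_1}\le c\,\|X\|_F\|Y\|_F
\]
for all block rows $X=[X_1,\ldots,X_d]$ and $Y=[Y_1,\ldots,Y_d]$. This is a norm. If $M_{ab}=\langle\xi_a,\eta_b\rangle$, then $M_{ab}X_a^HY_b=(\xi_a\otimes X_a)^H(\eta_b\otimes Y_b)$, so $\|M\|_\circ\le\max\|\xi_a\|\max\|\eta_b\|$. In particular, $\|M\|_\circ$ is at most the largest Euclidean norm of a row of $M$.

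Let $g$ be a real $\ell$-Lipschitz function. Let $Z$ and $L$ have zero diagonals and off-diagonal entries $Z_{ab}=1/(a-b)$ and $L_{ab}=(g(a)-g(b))/(a-b)$. Then
\begin{equation}\label{mult}
\|Z\|_\circ\le2,\qquad\|L\|_\circ\le C\ell\log(2d).
\end{equation}
The first bound follows from the row norms. Logarithmic bounds like the second are known from the theory of operator Lipschitz functions \cite{ap11}; here is a short proof. Write
\[
L=\int_0^\infty L^{(u)}\dd u,\qquad L^{(u)}_{ab}=(g(a)-g(b))(a-b)e^{-u(a-b)^2}.
\]
We have $e^{-u(a-b)^2}=\int\phi_a\phi_b\dd z$ for the unit vectors $\phi_a(z)=(4u/\pi)^{1/4}e^{-2u(z-a)^2}$ of $L^2(\mathbb R)$. Under this integral, expand
\[
(g(a)-g(b))(a-b)=\big[(g(a)-g(z))-(g(b)-g(z))\big]\big[(a-z)-(b-z)\big]
\]
into four terms. Since $\|(z-a)^j\phi_a\|\le Cu^{-j/2}$ for $j=0,1,2$, we get $\|L^{(u)}\|_\circ\le C\ell/u$. The same expansion with $1$ in place of $z$ gives $\|L^{(u)}\|_\circ\le4\ell d^2$. For $u\ge1$ the row norms give $\|L^{(u)}\|_\circ\le C\ell e^{-u}$. Using these three bounds on $[d^{-2},1]$, $(0,d^{-2}]$ and $[1,\infty)$, respectively, proves (\ref{mult}).

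{\it Step 2.} Fix $y\ge1$ and $\omega\ge v$. We claim that
\begin{equation}\label{count}
\int_J\#\{i:\sigma_i(E(t,\gamma(t),y))>\omega\}\dd t\le\frac{64y}{\omega}\,\#\{i:\sigma_i(E)>\omega/4\}.
\end{equation}
We may assume $\omega\le K$. Put $\tau=32y/\omega$. For $\theta\in[0,\tau)$ let $t_1<\cdots<t_d$ be the points of $(\theta+\tau\mathbb Z)\cap J$, so that $d\le1+12K/\tau\le K^2$. Let the columns of $X_a$ be orthonormal eigenvectors for all eigenvalues of $E(t_a,\gamma(t_a),y)$ that exceed $\omega$. They lie in the range of $\Pi(t_a,\gamma(t_a),y)$. Hence $X_a^HEX_a\succeq\omega I$, and
\[
R_a=(A(t_a)-\gamma(t_a)I)X_a\quad\mbox{satisfies}\quad\|R_a\|_F\le y\|X_a\|_F .
\]
From $(t_a-t_b)E=A(t_a)-A(t_b)$ we obtain, for $a\ne b$,
\[
X_a^HEX_b=\frac{\gamma(t_a)-\gamma(t_b)}{t_a-t_b}X_a^HX_b+\frac{R_a^HX_b-X_a^HR_b}{\tau(a-b)} .
\]
Let $X=[X_1,\ldots,X_d]$ have $N$ columns, so that $\|X\|_F^2=N$. Let $O$ be $X^HEX$ with its diagonal blocks set to zero. By (\ref{mult}), if $c_0$ is large enough,
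\[
\|O\|_{S_1}\le\big(C\ell\log(2K^2)+4y/\tau\big)N\le\omega N/4 .
\]
Let $E$ have $r$ eigenvalues above $\omega/4$. Let $Q$ be the orthogonal projector onto the space of those $z\in\mathbb C^N$ for which $Xz$ is orthogonal to the $r$ corresponding eigenvectors. Then $\rank Q\ge N-r$, and
\[
\omega(N-r)-\omega N/4\le\tr(QX^HEX)\le(\omega/4)\tr(QX^HX)\le\omega N/4 .
\]
Thus $N\le2r$. Integrating over $\theta$, we find that the number of eigenvalues of $E(t,\gamma(t),y)$ above $\omega$ has integral at most $2r\tau=64yr/\omega$ over $J$. The same argument for $-A,-E,-\gamma$ treats the eigenvalues below $-\omega$, and (\ref{count}) follows.

{\it Step 3.} We have $q_v(X)=2\int_v^\infty(\omega-v)\#\{i:\sigma_i(X)>\omega\}\dd\omega$ and $v\ge4s$. So (\ref{count}) gives
\[
\int_Jq_v(E(t,\gamma(t),y))\dd t\le512\,y\,T_{v/4}\le512\,y\,T_s .
\]
The left-hand side is also at most $12Kq_v(E)\le12K^2T_s$. Integrate against $y^{-2}\dd y$, using the first bound for $1\le y\le K^2$ and the second for $y\ge K^2$.
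\end{proof}

Lemmas \ref{far} and \ref{pack} control $G(t)$ as long as $\lambda_k(t)$ stays close to a curve of small slope. However, $\lambda_k$ may have slope as large as $\|E\|_2$. The next two lemmas deal with its steep excursions. The first will show that these take place where there are few eigenvalues, and the second estimates $G$ in such a region.

\begin{Lemma}\label{flux}
Let $h,v>0$ and $x(t)=x_1+2v|t-t_1|$, and let $\gamma$ be continuous. Suppose that $[x(t),x(t)+h]\subset[\gamma(t)-y,\gamma(t)+y]$ for all $t$ between $t_1$ and $t_2$. Then
\[
\#\{i:\lambda_i(t_2)\ge x(t_2)+h\}\le\#\{i:\lambda_i(t_1)>x_1\}
+\frac1{2hv}\left|\int_{t_1}^{t_2}q_v(E(t,\gamma(t),y))\dd t\right| .
\]
\end{Lemma}

\begin{proof}
Take a $C^1$ function $\varphi$ that is $0$ on $(-\infty,0]$ and $1$ on $[h,\infty)$, with $0\le\varphi'\le2/h$. As $t$ moves from $t_1$ to $t_2$, the sum $\sum_i\varphi(\lambda_i(t)-x(t))$ increases at a rate of at most
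\[
\frac2h\sum_{|\lambda_i-\gamma|\le y}(|E_{ii}|-2v)_+
\le\frac1{2hv}\sum_{|\lambda_i-\gamma|\le y}(|E_{ii}|-v)_+^2
\le\frac{q_v(E(t,\gamma(t),y))}{2hv}.
\]
Here we used (\ref{pert}), (\ref{qmap}) and the scalar inequality
\begin{equation}\label{scal}
(z-2v)_+\le(z-v)_+^2/(4v).
\end{equation}
Integration gives the result.
\end{proof}

\begin{Lemma}\label{local}
Let $h,v>0$. Suppose that for $|t-t_0|\le2h/v$ the matrix $A(t)$ has at most $\nu$ eigenvalues in $[x_0-4h,x_0+4h]$. Then
\[
\int_{|t-t_0|\le h/v}\ \sum_{\substack{i\le k<j\\|\lambda_i-x_0|\le3h}}\frac{|E_{ij}|^2}{\lambda_i-\lambda_j}\dd t
\le C\nu v+C\int_{|t-t_0|\le2h/v}f_v(t,x_0,h)\dd t .
\]
\end{Lemma}

\begin{proof}
We localize the convexity argument of \cite{cxs14,hc26}. Take a $C^1$ function $w$ with $0\le w\le1$ and $|w'|\le2/h$ that equals $1$ on $[x_0-3h,x_0+3h]$ and vanishes outside $[x_0-4h,x_0+4h]$. Put $\Psi(t)=\sum_{i\le k}w(\lambda_i)\dot\lambda_i$. By (\ref{pert}),
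\begin{equation}\label{psi}
\dot\Psi=\sum_{i,j\le k}w[\lambda_i,\lambda_j]\,|E_{ij}|^2
+2\sum_{i\le k<j}w(\lambda_i)\frac{|E_{ij}|^2}{\lambda_i-\lambda_j},
\end{equation}
where $w[\cdot,\cdot]$ is the divided difference and $w[z,z]=w'(z)$. Every term of the second sum is nonnegative.

Let $|t-t_0|\le2h/v$. A term of the first sum vanishes unless $\lambda_i$ or $\lambda_j$ is within $4h$ of $x_0$. If $\lambda_i$ is, then
\[
|w[\lambda_i,\lambda_j]|\le\frac{16}{\max\{4h,|\lambda_j-x_0|\}},
\]
as one sees by treating $|\lambda_j-x_0|\le8h$ and $|\lambda_j-x_0|>8h$ separately. Hence the first sum has modulus at most
\[
32\int_{4h}^\infty\|\Pi(t,x_0,4h)E(t,x_0,y)\|_F^2\frac{{\rm d}y}{y^2}
\le\frac{16\nu v^2}{h}+64f_v(t,x_0,h).
\]
The last step uses (\ref{q}) and $\rank\Pi(t,x_0,4h)\le\nu$. Moreover, (\ref{scal}) and (\ref{f1}) give
\[
|\Psi|\le2\nu v+\frac{q_v(E(t,x_0,4h))}{4v}\le2\nu v+\frac hvf_v(t,x_0,h).
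\]
Let $\zeta(t)=\min\{1,(2-v|t-t_0|/h)_+\}$, so that $|\dot\zeta|\le v/h$. Multiply (\ref{psi}) by $\zeta$ and integrate. Since $\int\zeta\dot\Psi=-\int\dot\zeta\Psi$, the last two estimates prove the lemma.
\end{proof}

We now combine these estimates. Put
\[
\mu(t)=\lambda_k(t)-1,\qquad
\mathcal S_\delta=\{t\in[0,1]:\lambda_k(t)-\lambda_{k+1}(t)\ge\delta\}.
\]
For $t\in\mathcal S_2$ we have $\lambda_k=\mu+1$ and $\lambda_{k+1}\le\mu-1$. The following lemma replaces a wide strip around one curve by narrow strips around two slightly steeper curves.

\begin{Lemma}\label{peel}
Let $s,\ell,\gamma,v$ be as in Lemma \ref{pack}, and let $10\le10h\le D\le10K$. Let $\mathcal S\subset\mathcal S_2$ be a measurable set on which $|\mu-\gamma|\le D$. Then there are $2v$-Lipschitz functions $\gamma_+$ and $\gamma_-$ such that the set
\[
\mathcal S'=\{t\in\mathcal S:\ |\mu(t)-\gamma_+(t)|>10h\ \mbox{and}\ |\mu(t)-\gamma_-(t)|>10h\}
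\]
satisfies
\[
\int_{\mathcal S'}q_{4v}(G(t))\dd t\le C(D/h)^3\,T_s\log K .
\]
\end{Lemma}

\begin{proof}
We may assume that $\mathcal S$ is not empty. Define the envelopes
\[
\gamma_+(t)=\sup_{t'\in\mathcal S}\big(\mu(t')-2v|t-t'|\big),\qquad
\gamma_-(t)=\inf_{t'\in\mathcal S}\big(\mu(t')+2v|t-t'|\big).
\]
They are $2v$-Lipschitz, and $\gamma_-\le\mu\le\gamma_+$ on $\mathcal S$.

Fix $t_0\in\mathcal S'$ and put
\[
x_0=\mu(t_0),\qquad J_0=[t_0-2D/v,\ t_0+2D/v],\qquad F_0=\int_{J_0}f_v(t,\gamma(t),1)\dd t .
\]
Since $v\ge4\ell\ge4$, we have $J_0\subset J$ and
\begin{equation}\label{3D}
|\gamma(t)-x_0|\le3D\qquad(t\in J_0).
\end{equation}
By the definition of $\mathcal S'$ there are $t_+,t_-\in\mathcal S$ with
\begin{equation}\label{wit}
\mu(t_+)>x_0+2v|t_+-t_0|+10h,\qquad\mu(t_-)<x_0-2v|t_--t_0|-10h .
\end{equation}
On the other hand, $|\mu(t_\pm)-x_0|\le2D+v|t_\pm-t_0|$. It follows that $t_\pm\in J_0$ and $|\mu(t_\pm)-x_0|\le4D$. So for every $t\in J_0$ the interval $[\mu(t_-),\mu(t_+)]$ lies within $7D$ of $\gamma(t)$.

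Let $|t-t_0|\le2h/v$. Apply Lemma \ref{flux} with $y=7D$ twice, taking
\[
(t_1,x_1,t_2)=(t,\ x_0+4h,\ t_+)\qquad\mbox{and}\qquad(t_1,x_1,t_2)=(t_-,\ \mu(t_-),\ t).
\]
By (\ref{wit}), the number $x(t_2)+h$ is less than $\mu(t_+)$ in the first case and less than $x_0-5h$ in the second. In both cases the moving interval therefore stays in $[\mu(t_-),\mu(t_+)]$, and the lemma applies. Exactly $k$ eigenvalues of $A(t_\pm)$ exceed $\mu(t_\pm)$. With (\ref{f1}) we obtain
\[
\#\{i:\lambda_i(t)>x_0+4h\}\ge k-\frac{7DF_0}{2hv},\qquad
\#\{i:\lambda_i(t)\ge x_0-4h\}\le k+\frac{7DF_0}{2hv}.
\]
Thus Lemma \ref{local} applies with $\nu=7DF_0/(hv)$. By (\ref{f2}) and (\ref{3D}), its right-hand side is at most $C(D/h)F_0$.

Now let $t$ belong to
\[
\mathcal S(t_0)=\{t\in\mathcal S:\ |t-t_0|\le h/v,\ |\mu(t)-x_0|\le h\}.
\]
The rows of $G(t)$ have $\lambda_i\ge x_0-h$, and its columns have $\lambda_j\le x_0+h$. Write $G=G'+G''$, where $G'$ keeps the rows with $\lambda_i\le x_0+3h$ and $G''$ keeps the others. Since all denominators in $G$ are at least $2$, the number $\|G'\|_F^2$ is at most the integrand on the left in Lemma \ref{local}. Lemma \ref{far} with $x=x_0+2h$, together with $h\ge1$, (\ref{f2}) and (\ref{3D}), gives
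\[
q_{4v}(G'')\le C(D/h)f_v(t,\gamma(t),1).
\]
By (\ref{q}) we have $q_{4v}(G)\le2\|G'\|_F^2+2q_{4v}(G'')$, and so
\begin{equation}\label{cell}
\int_{\mathcal S(t_0)}q_{4v}(G)\dd t\le C\,\frac Dh\int_{J_0}f_v(t,\gamma(t),1)\dd t .
\end{equation}

Finally, divide the $(t,x)$-plane into a grid of cells of width $h/v$ and height $h$. In each cell that meets the graph of $\mu$ over $\mathcal S'$, choose one point $(t_0,x_0)$ of this graph. The resulting sets $\mathcal S(t_0)$ cover $\mathcal S'$. If a given $t$ belongs to the interval $J_0$ of a chosen point, then $|t_0-t|\le2D/v$ and, by (\ref{3D}), $|x_0-\gamma(t)|\le3D$. This holds for at most $C(D/h)^2$ chosen points. Summing (\ref{cell}) and applying Lemma \ref{pack} completes the proof.
\end{proof}

From now on the eigenvalues need not be simple.

\begin{Theorem}\label{trunc}
For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ with the following property. Let $A$ and $E$ be $n\times n$ Hermitian matrices, $1\le k<n$, $s\ge\delta>0$, and $H=C_\varepsilon(2+\|E\|_2/\delta)^\varepsilon$. Then
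\begin{equation}\label{tr}
\delta\int_{\mathcal S_\delta}\sum_i\left(\sigma_i(\dot P_k(t))-\frac{Hs}{\delta}\right)_+^2\dd t
\le H\sum_i(\sigma_i(E)-s)_+ .
\end{equation}
\end{Theorem}

\begin{proof}
The Hermitian matrices with a multiple eigenvalue form a real algebraic set of codimension three \cite{vnw29}. Hence $A$ is a limit of Hermitian matrices $A'$ such that $A'+tE$ has simple eigenvalues for all real $t$. On $\mathcal S_\delta$ their gaps are eventually at least $\delta/2$, and their $\dot P_k$ converge uniformly. Since replacing $\delta$ by $\delta/2$ affects only $C_\varepsilon$, we may assume that the eigenvalues are simple. After multiplying $A,E,s,\delta$ by a common factor, we may also assume $\delta=2$.

Fix an integer $d>3/\varepsilon$ and put
\[
D_j=10K^{1-j/d},\qquad\ell_j=(2c_0\log K)^js .
\]
Say that a measurable subset of $\mathcal S_2$ is of type $j$ if $|\mu-\gamma|\le D_j$ on it for some $\ell_j$-Lipschitz function $\gamma$. By Weyl's inequality, $\mathcal S_2$ is of type $0$, with $\gamma\equiv\mu(0)$. For $j<d$ we apply Lemma \ref{peel} with $D=D_j$ and $h=D_{j+1}/10$. It splits a set of type $j$ into two sets of type $j+1$ and a set $\mathcal S'$ with
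\[
\int_{\mathcal S'}q_{2\ell_{j+1}}(G)\dd t\le CK^{3/d}\,T_s\log K .
\]
After $d$ rounds, $\mathcal S_2$ is the union of fewer than $2^d$ such sets $\mathcal S'$ and of $2^d$ sets of type $d$.

On a set of type $d$ we have $|\mu-\gamma|\le10$. Put $v=c_0\ell_d\log K=\ell_{d+1}/2$. Lemma \ref{far} with $x=\mu(t)$ and $h=1$, together with (\ref{f2}), gives $q_{4v}(G(t))\le1100f_v(t,\gamma(t),1)$ on this set. By Lemma \ref{pack}, the integral over the set is at most $CT_s\log K$. Altogether,
\[
\int_{\mathcal S_2}q_{2\ell_{d+1}}(G)\dd t\le C\,2^dK^{3/d}\,T_s\log K .
\]
Both $(2c_0\log K)^{d+1}$ and $2^dK^{3/d}\log K$ are at most $C_\varepsilon K^\varepsilon$. Since $q_v(\dot P_k)=2q_v(G)$ by (\ref{G}), this proves (\ref{tr}).
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $A$ and $\Delta A$ be $n\times n$ Hermitian matrices. Suppose that a group $\lambda_{i_1}(t),\ldots,\lambda_{i_2}(t)$ of fewer than $n$ consecutive eigenvalues of $A+t\Delta A$ has distance $\delta_1(t)$ from the other eigenvalues, with minimum $\delta_{1,\min}>0$ on $[0,1]$. Let $U_1(t)$ be a smooth orthonormal basis matrix of its eigenspace with $U_1^H\dot U_1=0$, and let $\kappa=2+\|\Delta A\|_2/\delta_{1,\min}$. Then for $1<p<\infty$ and $\varepsilon>0$,
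\begin{equation}\label{mainineq}
\int_0^1\delta_1(t)^p\,\|\dot U_1(t)\|_{S_{p+1}}^{p+1}\dd t\le C_{p,\varepsilon}\,\kappa^\varepsilon\,\|\Delta A\|_{S_p}^p .
\end{equation}
\end{Theorem}

\begin{proof}
Differentiating $U_1U_1^H=P_{i_2}-P_{i_1-1}$ and multiplying by $U_1$ gives
\[
\dot U_1=(\dot P_{i_2}-\dot P_{i_1-1})U_1 .
\]
So it suffices to prove (\ref{mainineq}) with $\dot P_k$ in place of $\dot U_1$, where $k\in\{i_1-1,i_2\}$ and $1\le k<n$.

Divide $[0,1]$ into the sets $\{t:\delta\le\delta_1(t)<2\delta\}$ with $\delta=2^j\delta_{1,\min}$, $j\ge0$. Weyl's inequality gives $\delta_1(t)\le\delta_{1,\min}+2\|E\|_2$, so at most $C\log\kappa$ of these sets are nonempty. Each is contained in the corresponding $\mathcal S_\delta$. Fix one of them and scale $A$ and $E$ so that $\delta=1$.

Let $H$ be given by Theorem \ref{trunc} with $\varepsilon/(2p)$ in place of $\varepsilon$. For all $z\ge0$,
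\[
z^{p+1}\le4Hz^p+C_pH^{p-1}\int_1^\infty(z-Hs)_+^2s^{p-2}\dd s .
\]
This is clear for $z\le4H$, and otherwise it follows by integrating over $z/(4H)\le s\le z/(2H)$ only. Sum this inequality over the singular values $z$ of $\dot P_k(t)$ and integrate over $\mathcal S_1$. On that set $\|\dot P_k\|_{S_p}\le2\|E\|_{S_p}$, by (\ref{syl}) and (\ref{G}). Hence Theorem \ref{trunc} gives
\[
\int_{\mathcal S_1}\|\dot P_k\|_{S_{p+1}}^{p+1}\dd t
\le C_pH\|E\|_{S_p}^p+C_pH^p\int_0^\infty T_s\,s^{p-2}\dd s
\le C_pH^p\|E\|_{S_p}^p ,
\]
because the last integral equals $\|E\|_{S_p}^p/(p(p-1))$. Finally, $H^p\le C_{p,\varepsilon}\kappa^{\varepsilon/2}$, and summation over the $C\log\kappa$ sets yields (\ref{mainineq}).
\end{proof}

\begin{Corollary}\label{len}
Under the assumptions of Theorem \ref{main},
\begin{equation}\label{lenineq}
L_1\le\int_0^1\|\dot U_1\|_{S_{p+1}}\dd t
\le C_{p,\varepsilon}\kappa^\varepsilon\left(\|\Delta A\|_{S_p}\int_0^1\frac{{\rm d}t}{\delta_1(t)}\right)^{\frac p{p+1}}
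\le C_{p,\varepsilon}\kappa^\varepsilon\left(\frac{\|\Delta A\|_{S_p}}{\delta_{1,\min}}\right)^{\frac p{p+1}}.
\end{equation}
\end{Corollary}

\begin{proof}
Write the integrand as the product of $\delta_1^{p/(p+1)}\|\dot U_1\|_{S_{p+1}}$ and $\delta_1^{-p/(p+1)}$. Then apply H\"older's inequality and (\ref{mainineq}).
\end{proof}

\begin{Remark}\rm
The case $p=2$ gives (\ref{cube}). The bounds (\ref{hc}) and (\ref{dk}) correspond to the endpoints $p=1$ and $p=\infty$ of (\ref{lenineq}), where the factor $\kappa^\varepsilon$ is not needed. For the singular values $x/\sqrt i$ considered in Section 1, they give $O(x)$, whereas (\ref{lenineq}) gives $O(x^{2/3+\varepsilon})$. The improvement concerns perturbations that are large compared with the gap. We have not tried to make the constants small.
\end{Remark}

\begin{Remark}\rm
It is essential that $A(t)$ moves along a straight line. The path
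\[
A(t)=\begin{bmatrix}\cos\omega t&\sin\omega t\\\sin\omega t&-\cos\omega t\end{bmatrix},\qquad\omega>0,
\]
has gap $2$ and $\|\dot A(t)\|_F=\sqrt2\,\omega$, and its eigenvectors have $L_1=\omega/2$. For curved paths the linear growth in (\ref{lin}) therefore does occur.
\end{Remark}

The next result shows that the exponents are the right ones. Let $\mathcal L_p(x)$ be the supremum of $L_1$ over all dimensions, all Hermitian $A$ and $\Delta A$, and all groups consisting of a single eigenvalue with $\delta_{1,\min}>0$ and $\|\Delta A\|_{S_p}/\delta_{1,\min}\le x$.

\begin{Theorem}\label{sharp}
For $1<p<\infty$, $\varepsilon>0$ and $x\ge2$,
\[
\tfrac18\,x^{\frac p{p+1}}\le\mathcal L_p(x)\le C_{p,\varepsilon}\,x^{\frac p{p+1}+\varepsilon}.
\]
The lower bound holds already for real symmetric tridiagonal matrices.
\end{Theorem}

\begin{proof}
The upper bound follows from Corollary \ref{len}, since $\kappa\le2x$.

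For the lower bound we use the classical angular momentum matrices. Let $N\ge1$ be an integer, and let $e_{-N},\ldots,e_N$ be the standard basis of $\mathbb R^{2N+1}$. Define
\[
Ae_j=je_j,\qquad Xe_j=\sqrt{N(N+1)-j(j+1)}\;e_{j+1}\quad(Xe_N=0),
\]
and put $\Delta A=(X+X^H)/2$ and $\Omega=(X^H-X)/2$. From $AX-XA=X$ and $XX^H-X^HX=2A$ we get $\Omega A-A\Omega=\Delta A$ and $\Omega\Delta A-\Delta A\,\Omega=-A$. Therefore $e^{\theta\Omega}Ae^{-\theta\Omega}=A\cos\theta+\Delta A\sin\theta$. In particular, $\Delta A$ has the same eigenvalues as $A$, and
\[
A+t\Delta A=\sqrt{1+t^2}\;e^{\theta\Omega}Ae^{-\theta\Omega},\qquad\theta=\arctan t .
\]
The eigenvalue $0$ has $\delta_1(t)=\sqrt{1+t^2}$ and the real unit eigenvector $U_1(t)=e^{\theta\Omega}e_0$. Thus $\delta_{1,\min}=1$ and
\[
L_1=\frac\pi4\|\Omega e_0\|_2=\frac\pi4\sqrt{\frac{N(N+1)}2}\ge\frac N2,\qquad
\|\Delta A\|_{S_p}^p=2\sum_{j=1}^Nj^p\le2N^{p+1}.
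\]
With $N=\lfloor(x/2)^{p/(p+1)}\rfloor$ we have $\|\Delta A\|_{S_p}\le x$ and $N/2\ge x^{p/(p+1)}/8$.
\end{proof}

\begin{Remark}\rm
In this example $1\le\delta_1(t)\le\sqrt2$ and $\int_0^1\|\dot U_1\|_2^{\,r}\dd t\ge(N/2)^r$ for $r\ge1$, while the right-hand side of (\ref{mainineq}) is $O(N^{p+1+\varepsilon})$. So the power $p+1$ in Theorem \ref{main} cannot be raised either.
\end{Remark}

\section{Path bounds of singular subspaces}
Let $B(t)=B+t\Delta B\in\mathbb C^{m\times n}$ with $m\ge n$, and write $\sigma_i(t)=\sigma_i(B(t))$. Fix a group $\sigma_{i_1}(t),\ldots,\sigma_{i_2}(t)$ of consecutive singular values. If $m=n$, we assume that it is not the whole list. Let $\rho_1(t)$ be the distance of the group from the other singular values, where $0$ is counted among the others if $m>n$.

\begin{Theorem}\label{svd}
Suppose that $\rho_{1,\min}=\min_{0\le t\le1}\rho_1(t)>0$, and put $\kappa=2+\|\Delta B\|_2/\rho_{1,\min}$. Let $W_1(t)$ and $V_1(t)$ be smooth orthonormal basis matrices of the left and right singular subspaces of the group, normalized as in \cite{cx25} by $W_1^H\dot W_1=0$ and $V_1^H\dot V_1=0$. Then for $1<p<\infty$ and $\varepsilon>0$,
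\begin{equation}\label{svdineq}
\int_0^1\rho_1(t)^p\left(\|\dot W_1\|_{S_{p+1}}^{p+1}+\|\dot V_1\|_{S_{p+1}}^{p+1}\right)\dd t
\le C_{p,\varepsilon}\,\kappa^\varepsilon\,\|\Delta B\|_{S_p}^p .
\end{equation}
\end{Theorem}

\begin{proof}
Let $Q_k(t)$ be the orthogonal projector onto the left singular subspace of the $k$ largest singular values. As before, $\dot W_1=(\dot Q_{i_2}-\dot Q_{i_1-1})W_1$. The projector $Q_k$ is constant if $k=0$ or $k=n=m$. For any other $k\in\{i_1-1,i_2\}$, consider
\[
A(t)=\begin{bmatrix}0&B(t)\\B(t)^H&0\end{bmatrix}.
\]
Its eigenvalues are $\pm\sigma_i(t)$ and $m-n$ zeros, so $\lambda_k(t)-\lambda_{k+1}(t)\ge\rho_1(t)$. Also $\|\Delta A\|_2=\|\Delta B\|_2$ and $\|\Delta A\|_{S_p}^p=2\|\Delta B\|_{S_p}^p$. Let $U_1$ be the basis of Theorem \ref{main} for the group $\lambda_1,\ldots,\lambda_k$. The first diagonal block of $P_k=U_1U_1^H$ is $Q_k/2$. Hence
\[
\|\dot Q_k\|_{S_{p+1}}\le2\|\dot P_k\|_{S_{p+1}}\le4\|\dot U_1\|_{S_{p+1}},
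\]
and Theorem \ref{main} gives the bound for $W_1$. The second diagonal block of $P_k$ gives the bound for $V_1$ in the same way.
\end{proof}

\begin{Corollary}
Under the assumptions of Theorem \ref{svd},
\[
\int_0^1\left(\|\dot W_1\|_2+\|\dot V_1\|_2\right)\dd t
\le C_{p,\varepsilon}\kappa^\varepsilon\left(\|\Delta B\|_{S_p}\int_0^1\frac{{\rm d}t}{\rho_1(t)}\right)^{\frac p{p+1}} .
\]
No smaller exponent in place of $p/(p+1)$ is valid for all $\varepsilon>0$, even for real square matrices.
\end{Corollary}

\begin{proof}
The bound follows from (\ref{svdineq}) and H\"older's inequality. For the last statement take $B=A+2NI$ and $\Delta B=\Delta A$, with the matrices from the proof of Theorem \ref{sharp}. Then $B(t)$ is positive definite on $[0,1]$, so its singular vectors are the eigenvectors of $A(t)$. The middle singular value has $\rho_1(t)=\sqrt{1+t^2}$, and its singular vectors travel at least $N/2$. On the other hand, $\|\Delta B\|_{S_p}^p\le2N^{p+1}$ and $\kappa=N+2$. Let $N\to\infty$.
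\end{proof}

\section{Conclusion}
Along a straight line of Hermitian matrices, the greatest possible length of an eigenvector path is $x^{2/3+o(1)}$ as $x\to\infty$, where $x$ bounds the ratio of the Frobenius norm of the perturbation to the smallest gap on the path. For the Schatten $p$-norm, $1<p<\infty$, it is $x^{p/(p+1)+o(1)}$. With length measured in the spectral norm, the same upper bounds hold for separated groups of consecutive eigenvalues or singular values. Two questions are left open. One is whether (\ref{mainineq}) holds with $\varepsilon=0$. The other is the optimal exponent for an extreme eigenvalue, which is at most $1/2$ by \cite{cxs14}; our lower bound uses an interior eigenvalue.

\end{document}
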